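# Unique Wasserstein Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the weakly closed sets of probability measures on $\mathbb R^d$ onto which every regular target measure has a unique projection in the 2-Wasserstein distance. The condition is that any average of two random vectors with laws in the set, however they are coupled, has a mean-preserving spread in the set whose second moment is at most the average of theirs. This is a Wasserstein counterpart of the Bunt–Motzkin theorem. For measures on a fixed ball and targets with bounded density, the same condition forces $1/3$-Hölder stability and, for $d\ge5$, estimation at rate $N^{-1/(2d)}$. Both exponents are optimal in the worst case over models. As applications, we show that projections onto the log-concave laws are unique for all regular targets exactly when $d=1$. For $d\geq2$ and absolutely continuous controls with affinely independent means, projections onto their Wasserstein barycenters are unique for all regular targets exactly when the controls are location-scale copies of one measure.

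## 1. Introduction

Projections are useful in statistics because a closed convex set contains exactly one best approximation to each target. In Euclidean space there is no other way to obtain this property. By the theorem of Bunt (1934) and Motzkin (1935), a closed set with unique nearest points is convex. Uniqueness therefore brings with it stability and the absence of spurious local minima. When the target is a probability measure, projections in the Wasserstein distance play the same role. They appear in minimum distance estimation (Bernton et al., 2019), in histogram regression (Bonneel et al., 2016), and in synthetic controls for distributions (Gunsilius et al., 2022).

This article determines which weakly closed models give a unique 2-Wasserstein projection for every regular target, in every dimension. The answer is a condition on the model alone, which we call *spread convexity*. It combines averages of random vectors with the convex order.

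The difficulty is that the Wasserstein space has competing notions of convexity. Convexity along geodesics does not give uniqueness in higher dimensions, because the space is positively curved; see the discussion in Adve and Mészáros (2020). Two other conditions do suffice. One is convexity along generalized geodesics (Ambrosio et al., 2008; De Philippis et al., 2016). The other, for absolutely continuous targets, is convexity under mixtures (Santambrogio, 2015, Proposition 7.19). Neither is necessary. A model may violate both, and this says nothing about whether its projections are unique.

The closest work in motivation is Gunsilius et al. (2022). They point out that the weights obtained by projecting onto the barycenters of given control measures, as in Bonneel et al. (2016), need not be unique. They recover a unique projection by working in the tangent space at the target, so their hull of the controls changes with the target. Our results describe what is possible with a fixed set. This matters for synthetic controls, where the hull is used again after treatment and the untreated target is then unobserved.

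The closest work in method is the theory of Chebyshev sets in Hilbert space (Klee, 1961), and in particular the convex function that Asplund (1969) attaches to such a set. That theory does not apply directly here. The random vectors with laws in a model typically form a set that is neither weakly closed nor Chebyshev, even when the model consists of one measure. Convexity at the level of random vectors is studied by Cavagnari et al. (2023). Projections onto sets defined by the convex order are studied by Alfonsi et al. (2020) and Gozlan and Juillet (2020), and uniqueness of the nearest Dirac mass by Casado et al. (2023). We are not aware of an earlier necessary and sufficient condition for general models.

The characterization is Theorem 2.1. It yields a statistical dichotomy for models on a bounded set. If the model is spread convex, its projection is Hölder continuous at compactly supported targets with bounded density, and can be estimated there at a rate that does not depend on the model. If it is not, uniformly consistent estimation is impossible on some class of such targets.

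The condition can be checked without computing a projection. We use it to show that barycentric projections are unique only in exceptional cases, under a condition on the means of the controls. We also show that in every dimension $d\ge2$ some smooth density has two nearest log-concave laws. Finally, we construct a fixed hull of nondegenerate controls that does have unique projections for regular targets.

## 2. Methodology

### 2.1. The 2-Wasserstein space and the convex order

Let $\mathscr P_2$ be the set of probability measures $Q$ on $\mathbb R^d$ with $M(Q):=\int|y|^2\,dQ<\infty$. The squared distance $W_2^2(P,Q)$ is the minimum of $E|X-Y|^2$ over all couplings of $X\sim P$ and $Y\sim Q$. A measure $P\in\mathscr P_2$ is *regular* if it vanishes on sets of Hausdorff dimension at most $d-1$. The optimal coupling is then unique and has the form $Y=T_Q(X)$, where $T_Q$ is the gradient of a convex function (Brenier, 1991; McCann, 1995).

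We write $Z\preceq Q$, and call $Q$ a *spread* of $Z$, if $Ef(Z)\le\int f\,dQ$ for all convex $f:\mathbb R^d\to\mathbb R$. By Strassen (1965), this holds exactly when $Z$ can be coupled with some $Y\sim Q$ so that $E[Y\mid Z]=Z$. It suffices to test Lipschitz convex functions. Hence the relation passes to weak limits along sequences with bounded second moments.

### 2.2. Projections and existing challenges

A *model* is a nonempty set $\mathcal K\subseteq\mathscr P_2$ that contains the limit of each of its weakly convergent sequences with bounded second moments. All nonempty weakly closed sets are models, including the $W_2$-compact ones. The set of projections of a target $P\in\mathscr P_2$ is
$$\Pi(P):=\operatorname*{argmin}_{Q\in\mathcal K}W_2(P,Q).$$
It is nonempty because $W_2$ is weakly lower semicontinuous. When it has one element, we denote that element by $Q_P$.

The two classical uniqueness arguments couple two candidates $Y_0,Y_1$ optimally with the target and then interpolate. Generalized geodesics use the law of $(Y_0+Y_1)/2$. Mixtures choose $Y_0$ or $Y_1$ by a coin flip. Both interpolants are spreads of $(Y_0+Y_1)/2$, and both have second moment at most the average of the two second moments. These two properties turn out to be exactly what is needed.

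### 2.3. Spread convex models

**Definition 2.1.** A model $\mathcal K$ is *spread convex* if, for all $Q_0,Q_1\in\mathcal K$, every coupling of $Y_0\sim Q_0$ and $Y_1\sim Q_1$, and every $t\in(0,1)$, there is $Q\in\mathcal K$ with
$$Z:=(1-t)Y_0+tY_1\preceq Q,\qquad \sigma:=(1-t)M(Q_0)+tM(Q_1)-M(Q)\ge0. \tag{2.1}$$

The measure $Q$ may depend on the coupling. Let $X$ be any square-integrable vector coupled with $(Y_0,Y_1)$. By Strassen's theorem and gluing, there is $Y\sim Q$ with $E[Y\mid X,Y_0,Y_1]=Z$. Expanding squares gives
$$E|X-Y|^2=(1-t)E|X-Y_0|^2+tE|X-Y_1|^2-\sigma, \tag{2.2}$$
$$E|Y-Z|^2=t(1-t)E|Y_0-Y_1|^2-\sigma. \tag{2.3}$$
In particular,
$$W_2^2(Q,Q_0)\le E|Y-Z|^2+E|Z-Y_0|^2\le t\,E|Y_0-Y_1|^2. \tag{2.4}$$

### 2.4. Unique projections for regular target measures

Call a target *smooth* if it has an infinitely differentiable density with compact support.

**Theorem 2.1.** *For a model $\mathcal K$ in any dimension $d\geq 1$, the following are equivalent.*

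1. *Every regular target has a unique projection onto $\mathcal K$.*
2. *Every smooth target has a unique projection onto $\mathcal K$.*
3. *$\mathcal K$ is spread convex.*

*These properties also hold whenever every empirical measure $N^{-1}\sum_{n=1}^N\delta_{x_n}$ has a unique projection onto $\mathcal K$.*

One coupling that violates (2.1) therefore implies that some smooth target has two projections, and so does some finite data set. Conversely, uniqueness has consequences that resemble those of ordinary convexity.

**Corollary 2.2.** *Suppose every regular target has a unique projection onto the model $\mathcal K$, and let $P\in\mathscr P_2$ be arbitrary.*

*(a) Every $W_2$-local minimizer of $W_2(P,\cdot)$ on $\mathcal K$ is a global minimizer.*

*(b) If the members $Q_\theta$ of $\mathcal K$ are determined by their means $\theta$, then the set of means is convex and $\theta\mapsto W_2^2(P,Q_\theta)$ is convex.*

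*Moreover, any model that is a limit of spread convex models, in the Hausdorff distance induced by $W_2$, is spread convex.*

The last statement shows that a failure of uniqueness survives every sufficiently small perturbation of the model.

### 2.5. Unique projections for general target measures

Spread convexity does not give uniqueness at singular targets. For example, all mixtures of $\delta_{-1}$ and $\delta_1$ are equally far from $\delta_0$. A quantitative version of (2.1) characterizes uniqueness that holds uniformly over all targets.

**Proposition 2.3.** *Let $\mathcal K$ be a model, and let $\omega:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing with $\omega(0)=0$. The following are equivalent.*

*(a) Every $P\in\mathscr P_2$ has a unique projection, and*
$$W_2^2(P,Q)\ge W_2^2(P,Q_P)+\omega\big(W_2(Q,Q_P)\big)\qquad\text{for all }Q\in\mathcal K.$$

*(b) $\mathcal K$ is spread convex, and the measure $Q$ in (2.1) can always be chosen with*
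$$\sigma\ge(1-t)\,\omega\big(W_2(Q,Q_0)\big)+t\,\omega\big(W_2(Q,Q_1)\big).$$

The choice $\omega(r)=r^2$ describes the models that satisfy the Pythagorean inequality. Uniqueness at all targets without a common modulus lies between (b) and spread convexity. We do not give an exact criterion for that intermediate property.

## 3. Statistical properties of unique projections

Let $B_R$ be the closed ball of radius $R$ about the origin. Let $\mathcal D(R,L)$ be the set of targets supported in $B_R$ with density at most $L$. In this section, $C$ depends only on $d$, $R$ and $L$, and not on the model.

**Proposition 3.1 (Stability).** *Let $\mathcal K$ be a spread convex model of measures on $B_R$, and let $P\in\mathcal D(R,L)$. Then for all $Q\in\mathcal K$,*
$$W_2^4(Q,Q_P)\le\|T_Q-T_{Q_P}\|^4_{L^2(P)}\le C\big(W_2^2(P,Q)-W_2^2(P,Q_P)\big). \tag{3.1}$$
*For all $P'\in\mathscr P_2$ and $Q'\in\Pi(P')$,*
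$$W_2(Q_P,Q')\le C\,W_2(P,P')^{1/3}. \tag{3.2}$$
*In every dimension there is an example in which the exponents $4$ and $1/3$ cannot be improved.*

The middle term of (3.1) is the distance in the tangent space at the target, as used by Gunsilius et al. (2022). When $\mathcal K$ consists of all measures on a given closed set, projecting means pushing forward by a fixed optimal map. In that case the exponent $1/3$ is due to Carlier et al. (2025). Proposition 3.1 gives the same exponent for every model on $B_R$ with unique projections at regular targets.

Now let $\mathbb P_N$ be the empirical measure of $N\geq2$ independent draws from $P$. Put $r_N=N^{-1/2}$ for $d\le3$, $r_N=N^{-1/2}\log N$ for $d=4$, and $r_N=N^{-2/d}$ for $d\ge5$.

**Proposition 3.2 (A dichotomy for estimation).**

*(a) In the setting of Proposition 3.1, any measurable choice $\widehat Q\in\Pi(\mathbb P_N)$ satisfies $E\,W_2(\widehat Q,Q_P)\le C r_N^{1/4}$.*

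*(b) There are $R,L,c>0$, depending only on $d$, with the following property. For each $N$, some spread convex model on $B_R$ satisfies*
$$\inf_{\widehat Q}\ \sup_{P\in\mathcal D(R,L)}E\,W_2(\widehat Q,Q_P)\ge cN^{-1/(2d)},$$
*where the infimum is over all estimators.*

*(c) If a model of measures on a bounded set is not spread convex, there are $R,L,c>0$ with the following property. For every $N$ and every estimator, some $P\in\mathcal D(R,L)$ with a unique projection has $E\,W_2(\widehat Q,Q_P)\ge c$.*

For $d\ge5$, parts (a) and (b) identify $N^{-1/(2d)}$ as the minimax rate in the worst case over models. We do not claim that (a) is sharp for $d\le4$.

## 4. Applications

### 4.1. Projections onto barycenters

Let $P_1,\dots,P_J\in\mathscr P_2$ be absolutely continuous controls with means $m_1,\dots,m_J$. For each $\lambda$ in the probability simplex $\Delta^J$, the function $\sum_j\lambda_jW_2^2(\cdot,P_j)$ has a unique minimizer $\bar P(\lambda)$, whose mean is $\sum_j\lambda_jm_j$ (Agueh and Carlier, 2011). It depends continuously on $\lambda$ (Le Gouic and Loubes, 2017). Thus $\mathfrak B:=\{\bar P(\lambda):\lambda\in\Delta^J\}$ is a compact model. Call two measures *location-scale copies* if one is the image of the other under $x\mapsto sx+b$ for some scalar $s>0$.

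**Proposition 4.1.** *Let $d\ge2$. Suppose that $m_1\ne m_2$ and that $[m_1,m_2]$ is an edge of the convex hull of the means containing no $m_j$ with $j\ge3$. If every regular target has a unique projection onto $\mathfrak B$, then $P_1$ and $P_2$ are location-scale copies.*

*If the means are distinct vertices of their convex hull, for instance if they are affinely independent, then every regular target has a unique projection onto $\mathfrak B$ if and only if all controls are location-scale copies of one another.*

So the non-uniqueness that motivates tangential projections is the typical case. It affects the projected measure itself, and not only its weights.

### 4.2. Projections under shape constraints

The class of log-concave laws, including those supported on affine subspaces, is weakly closed and stable under affine maps (Borell, 1974). The maximum likelihood projection onto this class is unique in every dimension, for targets with a finite mean that are not supported on a hyperplane (Dümbgen et al., 2011). The class is not geodesically convex for $d\ge2$ (Santambrogio and Wang, 2016), but that does not decide whether its Wasserstein projections are unique.

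**Proposition 4.2.** *Every regular target has a unique projection onto the log-concave laws on $\mathbb R^d$ if and only if $d=1$. For each $d\ge2$, some smooth target and some empirical measure each have at least two projections. The same statements hold for the class of laws in $\mathscr P_2$ with independent coordinates.*

### 4.3. A fixed hull for synthetic controls

Let $P_1,\dots,P_J\in\mathscr P_2$ be any controls that are not point masses. Write $P_j$ as the law of $m_j+s_jU_j$, where $s_j>0$, $EU_j=0$ and $E|U_j|^2=1$. Let $S_j$ be the law of $U_j$. For $\lambda\in\Delta^J$, put $m_\lambda=\sum_j\lambda_jm_j$ and $s_\lambda=\sum_j\lambda_js_j$, and define
$$Q(\lambda):=\operatorname{Law}(m_\lambda+s_\lambda U),\qquad U\sim\sum_{j=1}^J\frac{\lambda_js_j}{s_\lambda}\,S_j .$$
This averages locations and scales, and mixes shapes. It returns the controls at the vertices of $\Delta^J$, and it is a barycenter when the controls are location-scale copies.

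**Proposition 4.3.** *The set $\{Q(\lambda):\lambda\in\Delta^J\}$ is a spread convex model. For every $P\in\mathscr P_2$, the function $\lambda\mapsto W_2^2(P,Q(\lambda))$ is convex. Its minimizer is unique if $P$ is regular and either the $S_j$ are linearly independent or the points $(m_j,s_j)$ are affinely independent.*

This model shows that spread convexity goes beyond the two classical conditions. Take two controls with $m_1\ne m_2$ and $S_1\ne S_2$. The only member with mean $(m_1+m_2)/2$ has total variance $(s_1+s_2)^2/4$. The equal mixture of the controls has a larger total variance, and every generalized geodesic midpoint has a smaller one. Hence none of these belongs to the model.

## 5. Conclusion

For weakly closed models, uniqueness of Wasserstein projections at regular targets is equivalent to spread convexity. As in Euclidean space, uniqueness rules out spurious local minima. Under bounds on supports and target densities, it also gives stability with constants that do not depend on the model. For $d\geq2$ the condition fails for the log-concave laws, and it fails for barycentric hulls whose controls satisfy the condition on means in Proposition 4.1 and are not location-scale copies. In such cases one has to change the model or let it depend on the target, as tangential projections do.

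## Appendix A. Proofs from the main text

For random vectors we write $\|X\|^2=E|X|^2$.

### Proof of Theorem 2.1

Clearly (1) implies (2).

*Step 1: (3) implies (1).* Let $X\sim P$ be regular, and let $Q_0,Q_1\in\Pi(P)$ lie at distance $D$ from $P$. Apply (2.1) with $Y_i=T_{Q_i}(X)$ and $t=1/2$. By (2.2),
$$D^2\le W_2^2(P,Q)\le\|X-Y\|^2=D^2-\sigma .$$
So $\sigma=0$ and $(X,Y)$ is an optimal coupling. Since $P$ is regular, $Y$ is a function of $X$. Hence $Y=E[Y\mid X,Y_0,Y_1]=Z$, and (2.3) gives $Y_0=Y_1$.

The remaining steps derive (3) from either (2) or uniqueness for empirical measures. The idea is to solve an inverse problem. We find a target whose projection has a conditional mean close to $Z$.

*Step 2: a convex function of the target.* Fix $t$ and a coupling $(Y_0,Y_1)$, realized on $[0,1]$ with Lebesgue measure. Put $h=(1-t)M(Q_0)+tM(Q_1)$. For $k\geq1$, let $I$ be the index of the dyadic interval of length $2^{-k}$ containing the sample point. Let $H_k$ be the finite-dimensional space of $\mathbb R^d$-valued functions of $I$, with the $L^2$ inner product. Then $Z_k:=E[Z\mid I]$ converges to $Z$ in $L^2$.

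Let $\xi$ be a centered random vector, independent of the sample point, with $|\xi|\le1$. Under (2), give it a smooth density. Under the hypothesis on empirical measures, take $\xi=0$. In either case, the law $P_X$ of $X+\xi/k$ has a unique projection for each $X\in H_k$. Define
$$A(X):=\sup\big\{2E\langle X+\xi/k,Y\rangle-\|Y\|^2\big\},$$
where the supremum is over joint laws of $(I,\xi,Y)$ that extend the law of $(I,\xi)$ and have $\operatorname{Law}(Y)\in\mathcal K$. The function $A$ is convex, and
$$A(X)=\|X+\xi/k\|^2-W_2^2(P_X,Q_{P_X}).$$
The maximizers are the joint laws under which $Y\sim Q_{P_X}$ is optimally coupled with $X+\xi/k$. Because the projection is unique, *the maximizers form a convex set*.

For $X$ in a bounded set, we may restrict the supremum to $\|Y\|\le r$ with $r$ large. The admissible joint laws then form a weakly compact set, on which the objective is upper semicontinuous. The subdifferential of such a maximum of affine functions is the convex hull of the active slopes (Hiriart-Urruty and Lemaréchal, 2001, Theorem D.4.4.2). The slope $2E[Y\mid I]$ is linear in the joint law, so convexity of the set of maximizers gives
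$$\partial A(X)=\{2E[Y\mid I]:\ (I,\xi,Y)\text{ is a maximizer at }X\}. \tag{A.1}$$

*Step 3: the inverse problem.* Using $Y_0$ and $Y_1$ as competitors and averaging, we get
$$A(X)\ge2E\langle X,Z_k\rangle-h\qquad\text{for all }X\in H_k. \tag{A.2}$$
Hence $A(X)-2E\langle X,Z_k\rangle+\|X\|^2/k$ has a minimizer $X_k$ on $H_k$. By (A.1), there is a maximizer $Y^k$ at $X_k$, with law $Q^k\in\mathcal K$, such that
$$E[Y^k\mid I]=Z_k-X_k/k. \tag{A.3}$$
Evaluate $A(X_k)$ at this maximizer and use (A.2) and (A.3). This yields
$$M(Q^k)+\frac2k\|X_k\|^2\le h+\frac2kE\langle\xi,Y^k\rangle\le h+\frac2k\sqrt{M(Q^k)}. \tag{A.4}$$

*Step 4: the limit.* By (A.4), $\limsup_kM(Q^k)\le h$ and $\|X_k\|^2/k$ is bounded. Thus $Z_k-X_k/k\to Z$ in $L^2$. Along a subsequence, $Q^k$ converges weakly to some $Q\in\mathcal K$ with $M(Q)\le h$. By (A.3) and Jensen's inequality, $Z_k-X_k/k\preceq Q^k$. Passing to the limit gives $Z\preceq Q$. ∎

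### Proof of Corollary 2.2

Couple $Y_0\sim Q_0$ and $Y_1\sim Q_1$ optimally with the same $X\sim P$, and let $Q_t$ be given by (2.1). By (2.2),
$$W_2^2(P,Q_t)\le(1-t)W_2^2(P,Q_0)+tW_2^2(P,Q_1)-\sigma. \tag{A.5}$$
By (2.4), $Q_t\to Q_0$ as $t\to0$. So $Q_0$ is not a local minimizer if $Q_1$ is closer to $P$, which proves (a). A spread preserves the mean, so (A.5) also proves (b).

Let spread convex models $\mathcal K_n$ converge to a model $\mathcal K$. Given $Y_0,Y_1$ with laws in $\mathcal K$, choose $Y_i^n\to Y_i$ in $L^2$ with laws in $\mathcal K_n$. The spreads supplied by (2.1) have bounded second moments, and their distances to $\mathcal K$ tend to zero. Any weak limit point therefore lies in $\mathcal K$ and satisfies (2.1) for $(Y_0,Y_1)$. ∎

### Proof of Proposition 2.3

Assume (a), and follow the proof of Theorem 2.1. Since $Q^k$ is the projection of $P_{X_k}$, for $i=0,1$ we have
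$$A(X_k)\ge2E\langle X_k+\xi/k,Y_i\rangle-M(Q_i)+\omega\big(W_2(Q^k,Q_i)\big).$$
Thus (A.4) holds with $(1-t)\omega(W_2(Q^k,Q_0))+t\omega(W_2(Q^k,Q_1))$ added to its left side. Weak lower semicontinuity of $W_2$ gives (b).

Assume (b), and take $Q_0\in\Pi(P)$ and $Q_1\in\mathcal K$. The left side of (A.5) is at least $W_2^2(P,Q_0)$. Therefore
$$\omega\big(W_2(Q_t,Q_1)\big)\le\sigma/t\le W_2^2(P,Q_1)-W_2^2(P,Q_0).$$
Let $t\to0$ and use (2.4). This proves the inequality in (a), which implies uniqueness. ∎

### Proof of Proposition 3.1

*Step 1: nearly optimal couplings are nearly deterministic.* Let $X\sim P$ and $Y\sim Q$, where $Q$ is supported in $B_R$, and put $\eta=\|X-Y\|^2-W_2^2(P,Q)$. We claim that
$$\|Y-T_Q(X)\|^2\le C\sqrt\eta. \tag{A.6}$$
Write $T_Q=\nabla\varphi$, with $\varphi$ convex and $R$-Lipschitz on $\mathbb R^d$. The gap $g=\varphi(X)+\varphi^*(Y)-\langle X,Y\rangle$ is nonnegative and has mean $\eta/2$. Fix a coordinate $i$ and $r>0$, and set
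$$D^\pm(x)=\pm\big(\varphi(x\pm re_i)-\varphi(x)\big)/r .$$
Convexity gives $D^-\le\partial_i\varphi\le D^+$. Fenchel's inequality at $X\pm re_i$ gives
$$D^-(X)-g/r\le\langle Y,e_i\rangle\le D^+(X)+g/r.$$
On each line parallel to $e_i$, the function $D^-$ is nondecreasing with values in $[-R,R]$, and $D^+(x)=D^-(x+re_i)$. So the integral of $D^+-D^-$ along the line is at most $2Rr$. The bounds on $P$ now give
$$E|\langle Y-T_Q(X),e_i\rangle|\le Cr+\eta/(2r).$$
Optimize in $r$, sum over $i$, and use $|Y-T_Q(X)|\le2R$ to obtain (A.6).

*Step 2: growth.* Put $Y_0=T_{Q_P}(X)$. Let $Y_1$ be any vector coupled with $X$ whose law is in $\mathcal K$, and put $\varepsilon=\|X-Y_1\|^2-\|X-Y_0\|^2\in[0,4R^2]$. Take $Q$ and $Y$ as in Section 2.3, with $t=1/2$. By (2.2),
$$\|X-Y_0\|^2\le W_2^2(P,Q)\le\|X-Y\|^2=\|X-Y_0\|^2+\varepsilon/2-\sigma.$$
Hence $\sigma\le\varepsilon/2$, and $(X,Y)$ has $\eta\le\varepsilon/2$. Since $Z=E[Y\mid X,Y_0,Y_1]$, we have $\|Y-Z\|\le\|Y-T_Q(X)\|$. Combining (2.3) and (A.6) gives $\frac14\|Y_0-Y_1\|^2\le C\sqrt\varepsilon+\varepsilon/2$, and therefore
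$$\|Y_0-Y_1\|^4\le C\big(\|X-Y_1\|^2-\|X-Y_0\|^2\big). \tag{A.7}$$
Coupling $Y_1$ optimally with $X$ proves (3.1).

*Step 3: continuity.* Couple $X'\sim P'$ optimally with $X$, and $Y_1\sim Q'$ optimally with $X'$. Since $\|X'-Y_1\|\le\|X'-Y_0\|$,
$$\|X-Y_1\|^2-\|X-Y_0\|^2\le2E\langle X'-X,Y_1-Y_0\rangle\le2W_2(P,P')\|Y_1-Y_0\|.$$
Together with (A.7), this proves (3.2).

*Step 4: sharpness.* Let $\mathcal K$ consist of all laws on $\{\pm e_1/2\}$, and let $P$ be uniform on $[-1/2,1/2]^d$. For small $a>0$, obtain $P'$ by translating the slab $\{-a<x_1<0\}$ by $ae_1$. Then $W_2^2(P,P')\le a^3$, while $W_2^2(Q_P,Q_{P'})=a$ and $W_2^2(P,Q_{P'})-W_2^2(P,Q_P)=a^2$. ∎

### Proof of Proposition 3.2

*Part (a).* Let $S_N$ be the supremum of $|\int\varphi\,d(\mathbb P_N-P)|$ over convex $R$-Lipschitz functions on $B_R$. It satisfies $ES_N\le Cr_N$ (Chizat et al., 2020, proof of Theorem 2). Kantorovich duality gives $|W_2^2(\mathbb P_N,Q)-W_2^2(P,Q)|\le4S_N$ for all $Q$ on $B_R$. Thus $W_2^2(P,\widehat Q)-W_2^2(P,Q_P)\le8S_N$. Apply (3.1) and Jensen's inequality.

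*Part (b).* We use two priors with matching moments, in the manner of Lepski et al. (1999).

Put $m=100N$. Place $m$ axis-parallel cubes of side $h=c_dm^{-1/d}\le1/2$ inside a unit cube, at mutual distances at least $\sqrt d\,h$. Place one further cube, of side $1$, at distance $\sqrt d$ from that unit cube. All measures below give mass $1/(2m)$ to each small cube and mass $1/2$ to the large cube. The words left and right refer to the first coordinate.

For $\theta\in\{\pm1/4\}^m$, let $P_\theta$ be uniform on the large cube and on each half of each small cube. The right half of cube $i$ carries the fraction $1/2+\theta_i$ of that cube's mass. These targets lie in a class $\mathcal D(R,L)$ depending only on $d$.

For $s\in[-1/2,1/2]^m$ and $u\in[0,1/2]$, let $Q_{s,u}$ be supported on the centers of the left and right faces of the cubes. The right atom carries the fraction $1/2+s_i$ in small cube $i$, and the fraction $1/2+u$ in the large cube.

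It is optimal to transport within cubes. Indeed, in each cube choose optimal dual potentials with maximum zero on the two atoms. The potential on the source is then at most the squared diameter of the cube. By the separation of the cubes, these potentials are jointly feasible. Within a cube, the optimal plan cuts along a hyperplane orthogonal to $e_1$, and direct integration gives
$$2W_2^2(P_\theta,Q_{s,u})=\mathrm{const}(\theta)+u^2+h^2G_\theta(s),\qquad G_\theta(s)=\frac1m\sum_{i=1}^m\frac{(s_i-\theta_i)^2}{1-2\theta_i\operatorname{sign}(s_i-\theta_i)}. \tag{A.8}$$
With $|s|_m^2=m^{-1}\sum_is_i^2$, we have $G_\theta(s)\ge\frac23|s-\theta|_m^2$.

Let the first prior on $\theta$ be uniform. By Carathéodory's theorem, there is a second prior on $\{\pm1/4\}^m$ with the same moments up to degree $N$, supported on at most $\sum_{j\le N}\binom mj\le(100e)^N$ points. The likelihood of $N$ observations is a polynomial of degree at most $N$ in $\theta$. So the data have the same distribution under both priors.

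Let $\delta(s)$ be the $|\cdot|_m$-distance from $s$ to the convex hull of the support of the second prior. Define
$$\mathcal K=\{Q_{s,u}:u\ge h\,\delta(s)\}.$$
This set is compact and convex under mixtures, hence a spread convex model.

Under the second prior, the projection is $Q_{\theta,0}$. Under the first prior, Hoeffding's inequality shows that, with probability at least $1-(100e)^Ne^{-m/8}\ge1/2$,
$$m^{-1}\langle4\theta,4\theta'\rangle\le1/2\quad\text{for all $\theta'$ in the support of the second prior.}$$
On this event, $\delta(\theta)\ge1/8$. By (A.8), the projection has $u=h\delta(s)$, where $s$ minimizes $\delta(s)^2+G_\theta(s)$. Replacing $s$ by $s+\tau(\theta-s)$ multiplies $G_\theta$ by $(1-\tau)^2$ and increases $\delta$ by at most $\tau|\theta-s|_m$. Letting $\tau\downarrow0$ gives $G_\theta(s)\le\delta(s)|\theta-s|_m$. Hence $|\theta-s|_m\le\frac32\delta(s)$ and $\delta(\theta)\le\frac52\delta(s)$. We conclude that $u\ge h/20$ on this event.

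The right atom of the large cube is at distance at least $1$ from all other atoms. So the sets of measures $\{u=0\}$ and $\{u\ge h/20\}$ are at $W_2$-distance at least $2b$, where $2b:=\sqrt{h/40}$. Let $p$ be the probability that an estimator lies at distance less than $b$ from the first set. This probability is the same under both priors. The error is at least $b$ with probability at least $1-p$ under the second prior, and at least $p-1/2$ under the first. The minimax risk is therefore at least $b/4\ge cN^{-1/(2d)}$.

*Part (c).* By Theorem 2.1, some smooth $P$, with density $\rho$, has distinct projections $Q_0,Q_1$ at a distance $D>0$. For $X\sim P$ and $0<s\le1/2$, let $P_s^i$ be the law of $X_s=(1-s)X+sT_{Q_i}(X)$.

Let $Y$ be optimally coupled with $X_s$, with law in $\Pi(P^i_s)$. Then
$$D\le\|X-Y\|\le\|X-X_s\|+\|X_s-Y\|\le sD+(1-s)D.$$
Equality in the triangle inequality forces $Y=T_{Q_i}(X)$. Thus $Q_i$ is the unique projection of $P_s^i$.

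The change of variables formula shows that the density $\rho_s^i$ of $P^i_s$ satisfies $\rho_s^i(X_s)\le(1-s)^{-d}\rho(X)$. Hence all $P_s^i$ lie in one class $\mathcal D(R,L)$, and $\int(\rho_s^i)^2\le(1-s)^{-d}\int\rho^2$. Together with weak convergence, this gives $\rho_s^i\to\rho$ in $L^2$, and so in total variation, as $s\to0$. For any estimator, the sum of the risks at $P_s^0$ and $P_s^1$ is at least
$$W_2(Q_0,Q_1)\big(1-N\,\mathrm{TV}(P_s^0,P_s^1)\big).$$
Taking $s$ small proves the claim with $c=W_2(Q_0,Q_1)/4$. ∎

## Appendix B. Details from the applications

### Proof of Proposition 4.1

By Theorem 2.1, $\mathfrak B$ is spread convex. By the edge assumption, its only member with mean $(m_1+m_2)/2$ is $\bar P(\frac12,\frac12,0,\dots,0)$. This is the law of the midpoint under the optimal plan $\gamma$ between $P_1$ and $P_2$. So that law is a spread of the midpoint under *every* coupling.

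Take $(a,b)$ and $(a',b')$ in the support of $\gamma$, with $a\ne a'$. Let $\alpha,\alpha'$ be the normalized restrictions of $\gamma$ to small disjoint balls around these points, and denote their marginals by subscripts. For small $\eta>0$,
$$\gamma+\eta\,(\alpha_1\otimes\alpha_2'+\alpha_1'\otimes\alpha_2-\alpha-\alpha')$$
is a coupling of $P_1$ and $P_2$. Compare its midpoint with that of $\gamma$, divide by $\eta$, and shrink the balls. For every Lipschitz convex $f$, this gives
$$f\Big(\frac{a+b'}2\Big)+f\Big(\frac{a'+b}2\Big)\le f\Big(\frac{a+b}2\Big)+f\Big(\frac{a'+b'}2\Big).$$
Let $f$ be the distance to the segment joining the two points on the right. Then $(a+b')/2$ lies on that segment, so $b'-b=s(a'-a)$ for some $s\ge0$.

Apply this to each pair among three support points whose first components are not collinear. By linear independence, the three scalars coincide. Since $d\ge2$, the line through $a$ and $a'$ is $P_1$-null. Hence $y-b=s(x-a)$ for $\gamma$-almost all $(x,y)$. We have $s>0$ because $P_2$ is absolutely continuous.

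For the second statement, necessity follows because the edge graph of a polytope is connected. Conversely, suppose $P_j$ is the law of $m_j+s_jU$ for a common standardized $U$. The $W_2$-distance between two laws is at least the Euclidean distance between their pairs (mean, square root of total variance). Equality holds within this family. Therefore $\bar P(\lambda)$ is the law of $m_\lambda+s_\lambda U$, and Proposition 4.3 applies. ∎

### Proof of Proposition 4.2

*Step 1: the line.* A nondegenerate law is log-concave exactly when its quantile function $q$ is locally absolutely continuous and $1/q'$ is positive and concave (Bobkov, 1996). Weighted harmonic means preserve concavity. Thus the quantile functions of log-concave laws, including point masses, form a closed convex subset of $L^2(0,1)$. Projections are therefore unique when $d=1$.

*Step 2: a fact about tails.* Let $U$ be a real log-concave variable with quantile function $q$, and let $\vartheta>0$. Then
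$$Ee^{\vartheta U}=\infty\quad\Longleftrightarrow\quad q(u)-\vartheta^{-1}\log\frac1{1-u}\ \text{ is nondecreasing}. \tag{B.1}$$
The implication from right to left is immediate. Suppose the left side holds. Then $U$ has a density $f$, and the log-concave function $e^{\vartheta y}f(y)$ is not integrable at $+\infty$, so it is nondecreasing. Hence $\Pr(U>y)\ge f(y)/\vartheta$. This says that $q'(u)\ge1/(\vartheta(1-u))$, as required.

By (B.1), the property $Ee^{\vartheta U}=\infty$ passes to weak limits of log-concave laws. It also implies $\operatorname{Var}U\ge\vartheta^{-2}$, because nondecreasing functions of $u$ have nonnegative covariance.

*Step 3: the plane.* Suppose the planar log-concave class is spread convex. Let $\zeta_1,\zeta_2$ be independent standard exponential variables, and put
$$Y_\pm=(\zeta_1,\ \zeta_2\pm\zeta_1/2),\qquad\ell(x,y)=x+y,\qquad\vartheta=4/5.$$
Both vectors are log-concave. Under the displayed coupling, their midpoint is $(\zeta_1,\zeta_2)$.

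Consider a second coupling, under which $\ell(Y_+)$ and $\ell(Y_-)$ are comonotone. These variables are stochastically larger than $\frac32\zeta_1$ and $\zeta_2$, respectively. So their average has quantile function at least $\frac54\log\frac1{1-u}$, and its exponential moment of order $\vartheta$ is infinite.

Use the second coupling with probability $k^{-3}$ and the first otherwise, and let $Z^k$ be the midpoint. Apply (2.1) after multiplying first coordinates by $k$, and then undo this scaling. We obtain a log-concave vector $V^k$ whose law is a spread of $Z^k$, with
$$k^2E(V_1^k)^2+E(V^k_2)^2\le2k^2+\tfrac52 .$$
The convex order gives $E(V_1^k)^2\ge2(1-k^{-3})$ and $Ee^{\vartheta\ell(V^k)}=\infty$. Let $V$ be a weak limit point of the $V^k$. It is log-concave, its law is a spread of $(\zeta_1,\zeta_2)$, and by Step 2,
$$EV_1^2\le2,\qquad EV_2^2\le\tfrac52,\qquad Ee^{\vartheta(V_1+V_2)}=\infty. \tag{B.2}$$

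Couple $V$ so that $E[V\mid\zeta_1,\zeta_2]=(\zeta_1,\zeta_2)$. Since $E\zeta_1^2=2$, we must have $V_1=\zeta_1$, and so $E[V_2\mid V_1]=1$. The vector $V$ is not supported on a line, so it has a log-concave density $f$ (Borell, 1974). Its first marginal density is $e^{-x}$ for $x>0$.

For $x,x'>0$, the sections $f(x,\cdot)$, $f(x',\cdot)$ and $f(\frac{x+x'}2,\cdot)$ therefore give equality in the Prékopa–Leindler inequality. By Dubuc (1977), equality forces the first two functions, once normalized, to be translates of each other. The conditional means of $V_2$ all equal $1$, so the conditional laws coincide. Thus $V_2$ is independent of $V_1$.

Now $\operatorname{Var}V_2\le3/2<25/16=\vartheta^{-2}$. By Step 2, $Ee^{\vartheta V_2}<\infty$. Also $Ee^{\vartheta V_1}=5$. By independence, this contradicts (B.2).

For $d>2$, embed the same couplings in a coordinate plane. The orthogonal projection of a spread onto that plane is again a spread, stays log-concave, and has no larger second moment. So spread convexity fails for every $d\ge2$, and Theorem 2.1 gives the stated targets.

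*Step 4: independent coordinates.* The case $d=1$ is trivial. For $d\ge2$, let $\epsilon$ be a symmetric random sign, and take $Y_0=\epsilon e_1$, $Y_1=\epsilon e_2$ and $t=1/2$. Suppose $V$ has independent coordinates and its law satisfies (2.1). Then $V_1$ and $V_2$ are centered and nondegenerate. Their sum is a spread of $\epsilon$ with variance at most $1$, so it has the law of $\epsilon$. But a sum of two independent nondegenerate variables has at least three support points. This is a contradiction, and Theorem 2.1 applies again. ∎

### Proof of Proposition 4.3

The set is a continuous image of $\Delta^J$, hence a compact model. Take any coupling of
$$Y_0=m_\lambda+s_\lambda U\sim Q(\lambda),\qquad Y_1=m_{\lambda'}+s_{\lambda'}U'\sim Q(\lambda').$$
Put $\lambda''=(1-t)\lambda+t\lambda'$ and $\tau=ts_{\lambda'}/s_{\lambda''}$. Then
$$(1-t)Y_0+tY_1=m_{\lambda''}+s_{\lambda''}\big((1-\tau)U+\tau U'\big).$$
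Replace the last average by $U'$ with probability $\tau$, and by $U$ otherwise, using an independent coin. This gives a spread with law $Q(\lambda'')$. The second moment $M(Q(\lambda))=|m_\lambda|^2+s_\lambda^2$ is convex in $\lambda$. Thus (2.1) holds with $Q=Q(\lambda'')$, and (A.5) gives convexity of the objective.

For regular $P$, the projected measure is unique by Theorem 2.1. That measure determines $m_\lambda$, $s_\lambda$ and $\sum_j\lambda_js_jS_j$. Under either independence assumption, these determine $\lambda$. ∎
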